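# Convergence of Analogical Logic Program Synthesis by Counting Rejections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is a short, self-contained proof that the algorithm of Sadohara and Haraguchi identifies in the limit a correct program similar to a given source program. The original argument is a reduction to Shapiro's model inference theorem. We replace it by a count: the algorithm tries abstraction mappings in cyclic order, and a suitable mapping is rejected only boundedly often. Two notions in the theorem, the source set and $h$-easiness, must be taken relative to the clauses that the similarity permits. We show that the statement is false if either is read literally, and that the corrected hypothesis is necessary as well as sufficient.

## 1 Introduction

The subject of this paper is Analogical Logic Program Synthesis from examples (ALPS), as formalized by Sadohara and Haraguchi [5]. Informally, the task is the following.

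**Given**

- a source program $P$, and
- examples telling which ground atoms hold in an unknown model,

**Find** a program which is correct on all examples and similar to $P$.

The main theorem of [5], Theorem 15, asserts that a certain algorithm identifies such a program in the limit, provided that one exists and the model is $h$-easy. Its background is Gold's identification in the limit [2], the complexity bounds of Blum and Blum [1], and Shapiro's incremental model inference [7]. Laird [3] has studied inference by refinement abstractly, and the sequel [6] turns to refuting unsuitable similarities. We know of no proof of the theorem other than the sketch in [5], and of no published correction.

That sketch fixes an abstraction mapping and passes to the sublanguage of clauses which the mapping permits. It asserts that this sublanguage is admissible and that the refinement operator is complete for it, and then invokes Theorem 6.3 of [7]. The convergence argument is thus left to [7]. The reduction also needs care, because the searches for different mappings alter a common set of marks.

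Shapiro's theorem, applied to a sublanguage, concerns the source set *of that sublanguage* and $h$-easiness *in that sublanguage*. The text of [5], however, takes both in the whole hypothesis language. Read in that literal way, Theorem 15 is false, and we do not claim it. We prove the sublanguage version at which the sketch aims.

First, we prove the syntactic test for similarity. Second, we prove convergence by counting rejected hypotheses, using no theorem of [5] or [7]. Third, we show that both corrections are needed, and determine exactly when the algorithm succeeds as printed.

Several ingredients are borrowed. The algorithm, the syntactic test with its proof by special constants, and the idea of watching one good mapping come from [5]. Contradiction backtracing, and the use of the source set to cover the true clauses and so bound the clause size, are Shapiro's. What we add is the direct count over all mappings, the necessity of the hypothesis, and the counterexamples. Proofs are collected in the Appendix.

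## 2 Preliminaries

Our terminology for logic programs follows [4]. A *program* is a finite set of definite clauses. A clause $C$ is viewed as a set of literals, with head $\mathrm{He}(C)$ and set of body atoms $\mathrm{Bo}(C)$. We write $D\ge C$ if $D\sigma\subseteq C$ for some substitution $\sigma$. This relation is decidable.

Vocabularies are finite. As in [5], there is also an unlimited supply of *special constants*, which may occur in ground atoms but not in programs or hypotheses.

For a set $I$ of ground atoms, $\mathrm T_Q(I)$ consists of the heads of those ground instances of clauses of $Q$ whose bodies lie in $I$. A *proof tree* in $Q$ is a finite tree of ground atoms in which each node and its children form the head and body of a ground instance of a clause of $Q$. The roots of proof trees make up the least Herbrand model $\mathrm M(Q)$.

We now state the notions of model inference [7] in the form used here.

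**Models.** The ground atoms of the target vocabulary are effectively enumerated as $L_o=\{\alpha_1,\alpha_2,\dots\}$. A model $M$ is identified with its set of true ground atoms. A program $Q$ is a *complete axiomatization* of $M$ if it is true in $M$ and derives every atom of $M$; equivalently, $\mathrm M(Q)=M$.

**Derivations.** $Q\vdash_n\alpha$ means that resolution derives $\alpha$ from $Q$ within $n$ steps. This relation is decidable and monotone in $n$, and it holds for some $n$ iff $\alpha\in\mathrm M(Q)$. For a total recursive function $h$, we call $Q$ *$h$-easy* if $Q\vdash_{h(t)}\alpha_t$ for every $\alpha_t\in M$.

**Hypotheses.** The hypothesis language $L_h$ consists of the empty clause $\bot$ and a set of definite clauses, taken up to renaming of variables. The model $M$ is *$h$-easy* if it has an $h$-easy complete axiomatization in $L_h$. The *size* of a clause is its number of symbol occurrences minus its number of distinct variables. A clause of size at most $K$ has at most $K$ occurrences of non-variable symbols, so there are finitely many such clauses.

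**Refinement.** A refinement operator $\rho$ assigns to each $C\in L_h$ a set $\rho(C)\subseteq L_h$ of consequences of $C$ of larger size. The members of $\rho(C)$ up to any given size are computable. We write $C'\preceq C$ if $C$ is reached from $C'$ in zero or more $\rho$-steps. If moreover $C'\neq C$, then $C'$ is an *antecedent* of $C$. As in [5], we assume two properties of $\rho$.

1. It is *complete*: $\bot\preceq C$ for every $C\in L_h$.
2. It is *conservative*: for programs $H$ and $Q$, if every $C\in Q$ has some $C'\in H$ with $C'\preceq C$, then $Q\vdash_n\alpha$ implies $H\vdash_n\alpha$.

We use completeness only to compute the clauses of $L_h$ up to a given size, together with the relation $\preceq$ among them.

**Source sets.** Suppose that some clauses have been marked "false". The *source set* $\mathrm{Src}(L)$ of $L\subseteq L_h$ consists of the unmarked clauses of $L$ which have no unmarked antecedent in $L$.

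## 3 Similarities and Their Decidability

We first recall the similarities used by the algorithm of [5].

**Definition 1.** An *abstraction mapping* $\phi$ is specified on all target function symbols and on a nonempty set of target predicate symbols. To each such symbol $f$ it assigns a source symbol $g$ of the same kind, together with distinct argument positions $a_1,\dots,a_m$ of $f$, where $m$ is the arity of $g$. It fixes variables and special constants, and acts on terms and atoms by
$$\phi(f(t_1,\dots,t_n))=g(\phi(t_{a_1}),\dots,\phi(t_{a_m})).$$
A clause lies in the domain $\mathcal D(\phi)$ if its head does. When $\phi$ is applied to such a clause or to a set of atoms, the atoms outside $\mathcal D(\phi)$ are dropped.

There are finitely many abstraction mappings, which we list as $\phi_1,\dots,\phi_\ell$. We assume $\ell\ge1$.

**Definition 2.** $Q$ is *similar to $P$ w.r.t. $\phi$* if
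$$\phi(\mathrm T_Q(I))\subseteq\mathrm T_P(\phi(I))\quad\text{for every } I\subseteq L_o .$$

Let $L_i$ be the set of definite clauses $C\in L_h$ such that either $C\notin\mathcal D(\phi_i)$, or $D\ge\phi_i(C)$ for some $D\in P$. This is a decidable condition on a clause of $L_h$. The next lemma, which is Theorem 14 of [5], lets us test similarity one clause at a time. We prove it in full in the Appendix.

**Lemma 3.** *A program $Q\subseteq L_h$ is similar to $P$ w.r.t. $\phi_i$ iff $Q\subseteq L_i$.*

## 4 Convergence of the ALPS Algorithm

The problem can now be put precisely.

**Assume** $L_o$, $L_h$, $\rho$ and $h$ as in Section 2.

**Given** a source program $P$ and an oracle for membership in $M$,

**Find** a *solution*: a complete axiomatization $Q\subseteq L_h$ of $M$ which is similar to $P$ w.r.t. some $\phi_i$.

An algorithm *identifies a solution in the limit* if it outputs an infinite sequence of programs which, from some point on, are all the same solution.

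**Theorem 4.** *Algorithm 1 identifies a solution in the limit iff there is an $h$-easy solution.*

*If the clauses of such a solution have size at most $K$, and $L_h$ has $N$ clauses of size at most $K$, then the output changes fewer than $\ell(K+N+1)$ times.*

For each index $i$, the algorithm keeps a size bound $k(i)$ and the number $n(i)$ of facts read. All indices share one set of marks. The current hypothesis at index $i$ is
$$H_i=\{C\in\mathrm{Src}(L_i)\mid \mathrm{size}(C)\le k(i)\}.\tag{1}$$

**Algorithm 1**

Mark $\bot$. Set all $k(i)$ and $n(i)$ to $0$, and set $i\leftarrow1$. Repeat the following forever.

- **(a)** If $H_i\vdash_{n(i)}\alpha_t$ for some false $\alpha_t$ with $t\le n(i)$, mark the clause of $H_i$ found by contradiction backtracing, and advance $i$.
- **(b)** Otherwise, if $H_i\nvdash_{h(t)}\alpha_t$ for some true $\alpha_t$ with $t\le n(i)$, increase $k(i)$ by one, and advance $i$.
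- **(c)** Otherwise, output $H_i$, increase $n(i)$ by one, and read the truth value of $\alpha_{n(i)}$.

To *advance* $i$ is to replace it by $i+1$, or by $1$ if $i=\ell$. We call steps (a) and (b) *rejections*.

Contradiction backtracing starts at the root of a proof tree of the false atom $\alpha_t$ in $H_i$. Consulting the oracle, it moves to a false child for as long as there is one. It stops at a false node whose children are all true, and returns the clause used there. That clause is false in $M$, so *a true clause is never marked*. Since $H_i$ is finite and computable, every step terminates.

Apart from notation, this is the algorithm of [5] with one difference. The printed version has $\mathrm{Src}(L_h)\cap L_i$ in place of $\mathrm{Src}(L_i)$ in (1).

The printed hypothesis of [5] allows the $h$-easy program and the solution to be different programs. It still suffices once the time bound is large enough.

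**Corollary 5.** *Suppose that $M$ is $h$-easy and has a solution $Q$. There is a total recursive $h'\ge h$, depending on $Q$, such that Algorithm 1 identifies a solution in the limit when run with any total recursive bound at least $h'$.*

## 5 Necessity of the Two Corrections

Each example below satisfies the printed hypotheses of [5, Theorem 15], yet the printed algorithm never outputs a solution. In both, we count one derivation step for each node of a proof tree. Each operator $\rho$ is conservative, because every clause subsumes its refinements, and replacing clauses by subsuming ones can only prune a proof tree.

*Example 1 (the source set).* Let
$$P=\{\mathtt{nn(0)}\leftarrow,\ \ \mathtt{nn(s(X))}\leftarrow\mathtt{nn(X)}\},\qquad Q=\{\mathtt{p(z)}\leftarrow,\ \ \mathtt{p(f(X))}\leftarrow\mathtt{p(X)}\},$$
each over the symbols occurring in it. Let $M=\mathrm M(Q)$, and let $h(t)$ be the number of symbol occurrences in $\alpha_t$. Write $U$ for the clause $\mathtt{p(X)}\leftarrow$. Take $L_h=\{\bot,U\}\cup Q$, with $\rho(\bot)=\{U\}$, $\rho(U)=Q$ and no further refinements. Being a renamed copy of $P$, the program $Q$ is a solution, and it is $h$-easy.

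Every $\phi_i$ sends $U$ to $\mathtt{nn(X)}\leftarrow$, which no clause of $P$ subsumes. So $U$ lies in no $L_i$, enters no hypothesis, and is never marked. Hence $\mathrm{Src}(L_h)=\{U\}$ forever, and every hypothesis of the printed algorithm is empty.

*Example 2 ($h$-easiness).* Let
$$P=\{\mathtt{r(a,b)}\leftarrow,\ \ \mathtt{r(b,a)}\leftarrow\mathtt{r(a,b)}\},\qquad M=\{\mathtt{p(c,d)},\ \mathtt{p(d,c)}\},$$
with $h\equiv1$ and $\alpha_1=\mathtt{p(d,c)}$. Let $L_h$ consist of $\bot$ and
$$C_1=(\mathtt{p(c,d)}\leftarrow),\qquad C_2=(\mathtt{p(d,c)}\leftarrow),\qquad C_3=(\mathtt{p(d,c)}\leftarrow\mathtt{p(c,d)}).$$
Put $\rho(\bot)=\{C_1,C_2,C_3\}$, with no further refinements. Here the two versions of the algorithm coincide. The program $\{C_1,C_2\}$ shows that $M$ is $h$-easy, and $\{C_1,C_3\}$ is a solution.

Every solution contains $C_1$. An abstraction mapping sends the heads of $C_1$ and $C_2$ to atoms $\mathtt r(u,v)$ and $\mathtt r(v,u)$, which cannot both be $\mathtt{r(a,b)}$. By Lemma 3, no solution contains $C_2$.

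On the other hand, an output made with $n(i)=0$ is empty, since then $k(i)=0$. An output made with $n(i)\ge1$ derives $\alpha_1$ in one step, and so contains $C_2$. Thus no output is a solution.

The count that proves Theorem 4 also covers every case in which the printed algorithm does succeed.

**Proposition 6.** *With $\mathrm{Src}(L_h)\cap L_i$ in place of $\mathrm{Src}(L_i)$ in (1), the algorithm identifies a solution in the limit iff, at some moment of its run, $\mathrm{Src}(L_h)$ includes an $h$-easy solution.*

In particular, Algorithm 1 succeeds whenever the printed algorithm does.

## 6 Concluding Remarks

We have derived the convergence of the ALPS algorithm from a bound on the rejections at a single index. The cyclic order carries that bound over to all other indices, so their searches need no analysis, and the sharing of marks does no harm.

The argument needs neither admissibility nor completeness of $\rho$ for the sublanguages $L_i$. The latter is a real saving, since the clauses of $L_i$ need not be reachable from $\bot$ through $L_i$, as Example 1 shows. Completeness is delicate even for standard operators [8].

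The bound in Theorem 4 grows with the number of abstraction mappings. The practical cost of enumerating them, already noted in [5], therefore remains.

## A Appendix

*Proof of Lemma 3.* Write $\phi=\phi_i$. For a substitution $\theta$, let $\theta^\phi$ send each variable $X$ to $\phi(X\theta)$. Induction on terms gives $\phi(C\theta)=\phi(C)\theta^\phi$ for every $C\in\mathcal D(\phi)$.

(if part) An element of $\phi(\mathrm T_Q(I))$ has the form $A=\phi(\mathrm{He}(C\theta))$, where $C\in Q\cap\mathcal D(\phi)$, the clause $C\theta$ is ground, and $\mathrm{Bo}(C\theta)\subseteq I$. Choose $D\in P$ and $\sigma$ with $D\sigma\subseteq\phi(C)$. Then $D\sigma\theta^\phi\subseteq\phi(C\theta)$. So $D\sigma\theta^\phi$ is a ground instance of $D$ with head $A$ and body in $\phi(I)$, and $A\in\mathrm T_P(\phi(I))$.

(only-if part) Let $C\in Q\cap\mathcal D(\phi)$. Let $\theta$ replace the variables of $C$ by distinct special constants, so that $\theta^\phi=\theta$. Similarity, applied to $I=\mathrm{Bo}(C\theta)$, gives a clause $D\in P$ with a ground instance $D\sigma\subseteq\phi(C\theta)=\phi(C)\theta$. Neither $D$ nor $\phi(C)$ contains a special constant. Turning these constants back into their variables therefore gives $D\ge\phi(C)$. □

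*Proof of Theorem 4.* (if part) Let $Q$ be an $h$-easy solution, with $K$ and $N$ as in the statement. By Lemma 3, $Q\subseteq L_j$ for some $j$.

1. *Step (b) is not taken at index $j$ when $k(j)\ge K$.* Each $C\in Q$ is true, and hence unmarked. Among the unmarked $C'\in L_j$ with $C'\preceq C$, take one of least size. It lies in $\mathrm{Src}(L_j)$ and has size at most $K$, so it lies in $H_j$. Since $\rho$ is conservative, $H_j$ is $h$-easy.

2. *There are fewer than $\ell(K+N+1)$ rejections.* By 1, step (b) is taken at index $j$ at most $K$ times, and $k(j)$ never exceeds $K$. Each step (a) at index $j$ therefore marks a new clause of size at most $K$, which can happen at most $N$ times. Successive rejections occur at the indices $1,2,\dots,\ell,1,2,\dots$, so every $\ell$ consecutive rejections include one at $j$. The bound follows. It also bounds the changes of output, since each change requires a rejection.

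3. *The final output is a solution.* By 2, from some point on only step (c) is taken. Then $i$ and $H=H_i$ stay fixed, $H$ is output forever, and $n(i)\to\infty$. As (a) never applies, $H$ derives no false atom. As (b) never applies, $H$ derives every true atom. Hence $\mathrm M(H)=M$. Since $H\subseteq L_i$, Lemma 3 shows that $H$ is similar to $P$.

(only-if part) The limiting solution $H$ is output infinitely often at some index $i$, and so with arbitrarily large $n(i)$. Step (b) does not apply on these occasions, so $H$ is $h$-easy. □

*Remark.* One may define $h$-easiness so as to allow finitely many exceptional atoms. Algorithm 1 cannot tolerate this, since the solution in Example 2 has just one exception. It can if (b) uses the bound $h(t)+k(i)$. To see this, enlarge $K$ so that it also bounds the lengths of the shortest derivations of the exceptional atoms from $Q$. Conservativeness again excludes (b) at index $j$ when $k(j)\ge K$, and parts 2 and 3 are unchanged.

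*Proof of Corollary 5.* If $T$ is an $h$-easy complete axiomatization of $M$, then $\alpha_t\in M$ iff $T\vdash_{h(t)}\alpha_t$. Hence $M$ is decidable. For $\alpha_t\in M$, let $h'(t)$ be the least $n\ge h(t)$ with $Q\vdash_n\alpha_t$, and otherwise let $h'(t)=h(t)$. Then $h'$ is total recursive, and $Q$ is $g$-easy for every total recursive $g\ge h'$. Apply Theorem 4. □

*Proof of Proposition 6.* (if part) Suppose that at some moment $\mathrm{Src}(L_h)$ includes an $h$-easy solution $Q$. The inclusion persists, because no clause of $Q$ is ever marked and no mark is removed. By Lemma 3, $Q\subseteq L_j$ for some $j$. Let $K$ bound both the sizes in $Q$ and the current value of $k(j)$. From then on, $k(j)\ge K$ implies $Q\subseteq H_j$, so claim 1 in the proof of Theorem 4 holds. Parts 2 and 3 of that proof apply to the rest of the run.

(only-if part) The limiting solution is $h$-easy, exactly as in Theorem 4, and it is included in $\mathrm{Src}(L_h)$ whenever it is output. □
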